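\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bH}{b_{\mathrm H}}
\newcommand{\kH}{\kappa_{\mathrm H}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Stochastic L-BFGS: A Short Proof of the Improved Rate\\ and the Hypotheses It Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao, Haskell and Tan stated an improved linear convergence rate for variance-reduced
stochastic L-BFGS. We obtain their bound, for all of their step sizes and with a smaller
contraction factor, from one expansion of a squared distance. The proof uses two
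hypotheses absent from their statement: the initial metric obeys the same spectral bounds
as the later ones, and the metric is refreshed either once per outer iteration or with a
long period. Neither hypothesis can simply be dropped, because the theorem as printed is
false. In particular, we show that when the metric is refreshed at every step, the stated
rate can fail by an arbitrarily large factor, for both output rules and for all
sufficiently long inner loops.
\end{abstract}

\section{Introduction}

Consider minimizing an average of smooth, strongly convex functions,
\begin{equation}
\min_{x\in\R^d}\Big[f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x)\Big],
\end{equation}
when $n$ and $d$ are both large. Stochastic L-BFGS multiplies a stochastic
variance-reduced gradient (SVRG) by a limited-memory approximation of the inverse Hessian,
called the \emph{metric}. It recomputes a full gradient every $m$ steps and refreshes the
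metric every $\Upsilon$ steps. The main theorem of Zhao, Haskell and
Tan~\cite[Theorem~1]{ZHT} asserts that, for any $\Upsilon\le m$, this method has the rate
that SVRG would have with a fixed preconditioner obeying the same spectral bounds.

\subsection{Related Works}

Moritz \emph{et al.}~\cite{Moritz} obtained the algorithm by combining SVRG~\cite{JZ} with
the subsampled curvature pairs of Byrd \emph{et al.}~\cite{Byrd}. Gower
\emph{et al.}~\cite{Gower} gave a block version with dimension-free spectral bounds. Both
analyses track function values. They tolerate arbitrary changes of metric but need very
small steps. The analysis in~\cite{ZHT} instead changes coordinates and follows the
argument of Xiao and Zhang~\cite{XZ} for proximal SVRG.

The shortest SVRG argument we know is the original one of Johnson and Zhang~\cite{JZ}.
Recent expositions~\cite{Lodhi,FL} give it for single samples in the Euclidean metric, and
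mini-batch versions appear in~\cite{Sebbouh}. Preconditioned SVRG is studied
in~\cite{Liu,Promise}, and Kasai \emph{et al.}~\cite{Kasai} refresh an L-BFGS metric once
per outer iteration. The effect of a changing preconditioner on the central limit theorem
for averaged stochastic gradients is studied in~\cite{AH}. We know of no earlier correction
of, or counterexample to, the theorem of~\cite{ZHT}.

\subsection{Motivations and Main Contributions}

The proof in~\cite{ZHT} telescopes distances that are measured in different norms whenever
the metric changes (Remark~\ref{rmk:gap}). A simpler proof must either justify this step
or avoid it. Our results are as follows.

1) We give a \emph{short proof} of the bound of~\cite{ZHT} when $\Upsilon=m$, with half
the noise constant, and extend it to all large $\Upsilon$ (Theorem~\ref{thm:main}). The
skeleton is that of~\cite{JZ}. The textbook co-coercivity inequality gives the whole range
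of step sizes. Starting the sum after the first step, which is noiseless, matches both the
output rule and the timing of the refresh.

2) We show that \emph{no proof at the printed strength exists}. For $\Upsilon=1$ the rate
fails by an unbounded factor (Theorem~\ref{thm:false}). The counterexample uses the actual
L-BFGS matrices and the constants of~\cite{ZHT}. It is the only long argument here, and
the convergence proofs do not depend on it.

3) For unrestricted $\Upsilon$ we record the weaker rate given by the method
of~\cite{Moritz} (Proposition~\ref{prop:any}).

\section{Preliminaries}

\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, and
$z^\pm\triangleq\max\{\pm z,0\}$. Correction pairs $(\bs,\by)$ are set in bold to
distinguish them from the outer index $s$. The textbook inequalities we use are stated in
Lemma~\ref{lem:tech} in Appendix~\ref{app:tech}.

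\subsection{Assumptions on Component Functions $f_i$}
\begin{assump}\label{as:f}
Every $f_i$ is twice differentiable, $\mu_i$-strongly convex and $L_i$-smooth, with
$0<\mu_i\le L_i$.
\end{assump}
This is the setting of~\cite{ZHT}, and it is in force throughout. Let $\bar\mu$ and
$\bar L$ be the means of the $\mu_i$ and of the $L_i$. Then $f$ is $\bar\mu$-strongly
convex and $\bar L$-smooth. Let $x^*$ be its minimizer and
$\Delta(x)\triangleq f(x)-f(x^*)$.

\section{Algorithm}

We recall \cite[Algorithm~1]{ZHT}, without its stopping test. The parameters are a step
size $\eta$, batch sizes $b$ and $\bH$, a memory $M$, and periods $\Upsilon\le m$.
Initially $r=0$, $\bar x_0=0$, and the metric is $H_0$; in~\cite{ZHT}, $H_0=I$. Outer
iteration $s$ sets $x_{s,0}=x^s$ and does the following for $t=0,\dots,m-1$.
\begin{enumerate}
\item Draw a batch $\mathcal B$ of $b$ independent indices with probabilities
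$p_i=L_i/(n\bar L)$, and set
\begin{equation}
v_{s,t}=\nabla f(x^s)+\frac1b\sum_{i\in\mathcal B}
\frac{\nabla f_i(x_{s,t})-\nabla f_i(x^s)}{np_i},\qquad
x_{s,t+1}=x_{s,t}-\eta H_rv_{s,t}.
\end{equation}
\item If $sm+t$ is a positive multiple of $\Upsilon$, increase $r$ by one. Let $\bar x_r$
be the mean of the last $\Upsilon$ inner iterates up to $x_{s,t}$. Let $J_r$ be the mean of
$\nabla^2f_i(\bar x_r)$ over a fresh uniformly random set of $\bH$ indices. Store the pair
$\bs_r=\bar x_r-\bar x_{r-1}$, $\by_r=J_r\bs_r$.
\end{enumerate}
The next outer iterate $x^{s+1}$ is a uniformly random one of $x_{s,1},\dots,x_{s,m}$
(option~I) or their mean (option~II).

For $r\ge1$, the metric $H_r$ is built from $\sigma_rI$, where
$\sigma_r=\bs_r^T\by_r/\norm{\by_r}^2$. Each of the last $M$ stored pairs (all of them, if
there are fewer) is applied, oldest first, through the BFGS update\footnote{This is the
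matrix applied by the two-loop recursion \cite[Algorithm~7.4]{NW}, which~\cite{ZHT}
prescribes, and it agrees with \cite[Eq.~(18)]{ZHT}. In \cite[Eq.~(6)]{ZHT} the factors
$P$ and $P^T$ are printed in the opposite order.}
\begin{equation}\label{eq:bfgs}
H\mapsto H^+=PHP^T+\frac{\bs\bs^T}{\bs^T\by},\qquad P=I-\frac{\bs\by^T}{\bs^T\by}.
\end{equation}
If $\bs_r=0$ the update is undefined. We then discard the pair, keep the previous metric,
and put $\sigma_r=1$ as a notational convention.

\section{Convergence Analysis}

\subsection{Definitions}

Let $\mu'$ be the mean of the $\bH$ smallest $\mu_i$, let $L'$ be the mean of the $\bH$
largest $L_i$, and let $K=L'/\mu'$. The spectral constants of~\cite{ZHT} are
\begin{equation}
\gamma\triangleq\frac1{(M+1)L'},\qquad \Gamma\triangleq\frac{K^{M+1}}{\mu'(K-1)},
\end{equation}
with $\Gamma\triangleq(M+1)/\mu'$ if $K=1$. Put $\kappa\triangleq\bar L/\bar\mu$,
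$\kH\triangleq\Gamma/\gamma$ and
\begin{equation}
\alpha\triangleq\frac{2\eta\Gamma\bar L}{b},\qquad
\beta\triangleq\eta\gamma\bar\mu,\qquad
\varrho(\theta)\triangleq\frac{1/(\beta m)+\theta}{1-\theta}.
\end{equation}
In this notation, \cite[Theorem~1]{ZHT} asserts that if
\begin{equation}\label{eq:step}
\eta<\min\{b/12,1\}/(\Gamma\bar L)
\end{equation}
and $m$ is large enough, then both options satisfy
\begin{equation}\label{eq:claim}
\E\Delta(x^s)\le\rho^s\Delta(x^0),\qquad
\rho\triangleq\frac{1/(\beta m)+2\alpha(1+1/m)}{1-2\alpha}.
\end{equation}
Under \eqref{eq:step} we have $\alpha<1/6$. Hence
$\varrho(\alpha)<\varrho(2\alpha)<\rho$ for all $m$, and $\rho<1$ for large $m$.

\subsection{Preliminary Lemmas}

The two lemmas below are known \cite{XZ,Gower,ZHT}. Complete proofs, along the usual
lines, are in Appendices~\ref{app:var} and~\ref{app:spec}. We write $\E_t$ for expectation
given everything that precedes the draw of the batch at inner step $t$.

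\begin{lemma}\label{lem:var}
$\E_tv_{s,t}=\nabla f(x_{s,t})$ and
$\E_t\norm{v_{s,t}-\nabla f(x_{s,t})}^2\le\frac{4\bar L}{b}\big(\Delta(x_{s,t})+\Delta(x^s)\big)$.
\end{lemma}

\begin{lemma}\label{lem:spec}
$\gamma I\preceq H_r\preceq\Gamma I$ as soon as one pair has been stored.
\end{lemma}

In~\cite{ZHT} these spectral bounds are also used for $H_0$. That has to be assumed.

\begin{assump}\label{as:H0}
$\gamma I\preceq H_0\preceq\Gamma I$.
\end{assump}

\begin{remark}
Assumption~\ref{as:H0} always holds for $H_0=I/\bar L$, and it holds for $H_0=I$ if $f$ is
scaled so that $\bar L=1$. It cannot be omitted. Take $n=1$, $f(x)=c(x_1^2+2x_2^2)/2$,
$x^0=(1,0)$, $H_0=I$ and $\Upsilon=m$. Neither \eqref{eq:step} nor $\rho$ depends on $c$,
but $c=3/\eta$ gives $x_{0,t}=(-2)^tx^0$.
\end{remark}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:H0} and \eqref{eq:step} hold, and use option I or II.
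\begin{enumerate}
\item[(a)] If $\Upsilon=m$, then $\E\Delta(x^s)\le\varrho(\alpha)^s\Delta(x^0)$.
\item[(b)] If $4/(\alpha\beta^2)\le\Upsilon\le m$, then
$\E\Delta(x^s)\le\varrho(2\alpha)^s\Delta(x^0)$.
\end{enumerate}
In both cases \eqref{eq:claim} follows.
\end{theorem}

\begin{proof}[Proof of (a)]
Condition on the history before outer iteration $s$, drop the subscript $s$, and put
$\delta_t=\E\Delta(x_t)$. For the analysis only, append a step $t=m$ with a fresh batch
and the current metric. Consider a step $t$ with metric $H$, and let
\[
g=\nabla f(x_t),\qquad V(x)=\tfrac1{2\eta}(x-x^*)^TH^{-1}(x-x^*).
\]
Co-coercivity \eqref{eq:coco} says that
$\langle g,x_t-x^*\rangle\ge\Delta(x_t)+\norm g^2/(2\bar L)$. By Lemmas~\ref{lem:var}
and~\ref{lem:spec} and $\eta\Gamma\bar L\le1$,
\begin{align}
\E_tV(x_{t+1})&=V(x_t)-\langle g,x_t-x^*\rangle+\tfrac\eta2\E_t[v_t^THv_t]\nonumber\\
&\le V(x_t)-\Delta(x_t)-\tfrac1{2\bar L}\norm g^2+\tfrac{\eta\Gamma}2\norm g^2
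+\alpha\big(\Delta(x_t)+\delta_0\big)\nonumber\\
&\le V(x_t)-(1-\alpha)\Delta(x_t)+\alpha\delta_0.\label{eq:one}
\end{align}
When $\Upsilon=m$, a refresh can only follow step $0$, so steps $1,\dots,m$ share the same
$V$. Strong convexity gives $0\le V\le\Delta/\beta$. Summing \eqref{eq:one} therefore
yields
\begin{equation}\label{eq:sum}
(1-\alpha)\sum_{t=1}^m\delta_t\le\frac{\delta_1}\beta+m\alpha\delta_0 .
\end{equation}
Step $0$ uses the exact gradient $v_0=g$, so smoothness gives
$\delta_1\le\delta_0-\eta(1-\eta\Gamma\bar L/2)\,g^THg\le\delta_0$. Finally,
$\E\Delta(x^{s+1})\le\frac1m\sum_{t=1}^m\delta_t$, with equality for option~I and by
convexity for option~II. Thus $\E\Delta(x^{s+1})\le\varrho(\alpha)\Delta(x^s)$, and (a)
follows by induction on $s$.
\end{proof}

\begin{proof}[Proof of (b)]
The refreshes cut steps $1,\dots,m$ into a first block and at most $2m/\Upsilon$ later
blocks. We have $\beta V\le\Delta\le V$, the second inequality by smoothness and
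$\eta\Gamma\bar L\le1$. As $\alpha\le1/2$, \eqref{eq:one} gives
$\E V(x_{t+1})\le(1-\beta/2)\E V(x_t)+\delta_0/2$. For a block of length $\ell$ starting
at step $t$, it follows that
\[
\delta_{t+\ell}\le\big((1-\beta/2)^\ell\delta_t+\delta_0\big)/\beta .
\]
The first block starts with $\delta_1\le\delta_0$. Every block other than the first and
the last has length $\Upsilon$, and
$(1-\beta/2)^\Upsilon\le2/(\beta\Upsilon)\le\beta/2$. By induction, every later block
starts with $\delta_t\le2\delta_0/\beta$. Now sum \eqref{eq:one} block by block. The later
blocks add at most $(2m/\Upsilon)(2\delta_0/\beta^2)\le m\alpha\delta_0$ to the right side
of \eqref{eq:sum}, and we conclude as in (a).
\end{proof}

\begin{remark}
The proof in~\cite{ZHT} introduces transformed iterates and functions, and bounds the
objective at the \emph{new} iterate. That iterate is correlated with the gradient noise,
so the variance is paid for twice. Inequality \eqref{eq:one} involves the objective only
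at the current iterate. This removes the chain \cite[Eqs.~(27)--(33)]{ZHT} and replaces
$2\alpha$ by $\alpha$. The proof of (a) also applies unchanged for \emph{every} $\Upsilon$
if the algorithm is modified so that new pairs enter the metric only at the start of the
next outer iteration.
\end{remark}

Some condition on the refreshes is unavoidable.

\begin{theorem}\label{thm:false}
Let $\Upsilon=b=\bH=1$, $M=3$ and $H_0=I$. For every $C>0$ there are functions $f_i$, a
point $x^0$ and a step size $\eta$, satisfying Assumptions~\ref{as:f} and~\ref{as:H0} and
\eqref{eq:step}, such that for both options and all sufficiently large $m$,
\[
\E\Delta(x^1)>C\rho\,\Delta(x^0).
\]
\end{theorem}

The proof is in Appendix~\ref{app:false}.

\begin{remark}\label{rmk:gap}
The invalid step in~\cite{ZHT} is the passage from Eq.~(34) to Eq.~(35). At a refresh, one
inequality ends with $\norm{H_r^{-1/2}(x-x^*)}^2$ and the next begins with
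$\norm{H_{r+1}^{-1/2}(x-x^*)}^2$. These terms do not cancel. Theorem~\ref{thm:false}
refutes the rate $\rho$. It does not refute linear convergence, which for small steps
follows from the argument of~\cite{Moritz}, reproduced next.
\end{remark}

\begin{prop}\label{prop:any}
Let Assumption~\ref{as:H0} and \eqref{eq:step} hold, and suppose
$\theta\triangleq\alpha\kappa\kH<1$. For every $\Upsilon$ and either option,
$\E\Delta(x^s)\le\varrho(\theta)^s\Delta(x^0)$.
\end{prop}

\begin{proof}
In the notation above, smoothness and $\eta\Gamma\bar L\le1$ give
\[
\E_t\Delta(x_{t+1})\le\Delta(x_t)-\tfrac\eta2g^THg
+\tfrac12\bar L\eta^2\Gamma^2\,\E_t\norm{v_t-g}^2 .
\]
Use $g^THg\ge2\gamma\bar\mu\Delta(x_t)$, Lemma~\ref{lem:var} and
$\eta\Gamma\bar L=\beta\kappa\kH$ to get
\begin{equation}\label{eq:desc}
\delta_{t+1}\le\delta_t-\beta(1-\theta)\delta_t+\beta\theta\delta_0 .
\end{equation}
Summing over $t=1,\dots,m$ gives \eqref{eq:sum} with $\theta$ in place of $\alpha$.
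\end{proof}

\section{Complexity Analysis}

Suppose that a component gradient or Hessian-vector product costs $O(d)$ operations. Take
$b=1$, $\eta=1/(16\Gamma\bar L)$ and $\Upsilon=m=\lceil64\kappa\kH\rceil$. Then
$\varrho(\alpha)\le3/7$, and an outer iteration costs $O((n+Mm)d)$. The expected gap
therefore falls by a factor $\epsilon$ after
\[
O\big((n+M\kappa\kH)\,d\log(1/\epsilon)\big)
\]
operations. For fixed $M$ this is the order stated in \cite[Proposition~1]{ZHT}. For
unrestricted $\Upsilon$ and $b=1$, Proposition~\ref{prop:any} requires $m$ of order
$(\kappa\kH)^2$.

\section{Future Work and an Open Problem}

We have not optimized the threshold in Theorem~\ref{thm:main}(b), and we do not know the
smallest period for which \eqref{eq:claim} always holds. The counterexample has a very
large dimension and a very small step size, so it says little about typical data. It also
leaves open whether the algorithm can actually diverge under Assumption~\ref{as:H0} and
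\eqref{eq:step}.

\appendices

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}

The weights $1/(np_i)$ make $v_{s,t}$ unbiased. Apply \eqref{eq:coco} to each $f_i$ with
base point $x^*$ and average. Since $\nabla f(x^*)=0$, this gives
$\frac1n\sum_i\norm{\nabla f_i(x)-\nabla f_i(x^*)}^2/L_i\le2\Delta(x)$ for every $x$. The
$b$ draws are independent, and a variance is at most a second moment, so
\[
\E_t\norm{v_{s,t}-\nabla f(x_{s,t})}^2
\le\frac{\bar L}{bn}\sum_i\frac{\norm{\nabla f_i(x_{s,t})-\nabla f_i(x^s)}^2}{L_i}
\le\frac{4\bar L}b\big(\Delta(x_{s,t})+\Delta(x^s)\big).
\]
The last step inserts $\nabla f_i(x^*)$ and uses
$\norm{u+u'}^2\le2\norm u^2+2\norm{u'}^2$. \qed

\section{Proof of Lemma~\ref{lem:spec}}\label{app:spec}

Each pair has $\by=J\bs$ with $\mu'I\preceq J\preceq L'I$. Hence $\bs^T\by/\norm\bs^2$ and
$\norm\by^2/\bs^T\by$ lie in $[\mu',L']$. The matrix $P$ in \eqref{eq:bfgs} is an
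orthogonal projection for the inner product defined by $J$, so $\norm P^2\le K$ and
$\norm{H^+}\le K\norm H+1/\mu'$. Starting from $\sigma_r\le1/\mu'$, we get
$\norm{H_r}\le(1+K+\dots+K^M)/\mu'\le\Gamma$. With $B=H^{-1}$, the inverse form of the
update \cite[Section~6.1]{NW} is
\[
(H^+)^{-1}=B-\frac{B\bs\bs^TB}{\bs^TB\bs}+\frac{\by\by^T}{\bs^T\by}\preceq B+L'I .
\]
Starting from $1/\sigma_r\le L'$, we get $H_r^{-1}\preceq(M+1)L'I$. \qed

\section{Proof of Theorem~\ref{thm:false}}\label{app:false}

The idea is as follows. A short pattern of samples builds a metric that turns gradient
noise into a large jump along one of $D$ coordinates. That metric is soon forgotten, so
the coordinate returns only slowly. A one-sided term in $f$ converts the resulting spread
into a bias, which averaging cannot remove.

\subsection{The instance}

Put $c_0=12^{-10}/24$ and fix $k\ge\max\{6400/c_0,\ 3\cdot10^5C\}$. We will choose an
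integer $D\ge k^2$, and then a small $\eta$. Let $w,u_1,u_2,u_3,e_1,\dots,e_D$ be an
orthonormal basis of $\R^{D+4}$, and write $z_j=e_j^Tx$. For each \emph{label}
$e\in\{\pm e_1,\dots,\pm e_D\}$, define
\[
h_1=ku_1,\qquad h_2=u_1+ku_2,\qquad h_3(e)=u_2+k(u_3+e),\qquad h_4=ku_3 .
\]
For each label take twelve components $\frac12\norm x^2+\frac12(a^Tx)^2$, one for each
\[
a\in\big\{0,\ \sqrt{k^2-1}\,u_1,\ \sqrt{k^2-1}\,u_2,\ 2w,\
w\pm h_1,\ w\pm h_2,\ w\pm h_3(e),\ w\pm h_4\big\}.
\]
Thus $n=24D$. To each component with $a=2w$ add $k^2\sum_j\chi(z_j)$, where
$\chi(0)=\chi'(0)=0$ and $\chi''(z)=\min\{1,z^-/\eta\}$.

Assumption~\ref{as:f} holds with $\mu_i=1$ and $L_i=L\triangleq3k^2$, so all sampling is
uniform.\footnote{To make every $L_i$ sharp, append a coordinate in which every $f_i$ has
curvature $L$ and minimum $0$, and start it at $0$. The run is unchanged.} We have
$\gamma=1/(4L)$ and $1\le\Gamma=L^4/(L-1)\le2L^3$, so Assumption~\ref{as:H0} holds. Every
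$f_i$ is minimized at $x^*=0$ with value $0$.

Start at $x^0=w$. The mean of $(a^Tw)a$ over the components is $w$, so $\Delta(x^0)=1$ and
$\nabla f(x^0)=2w$. The mean of $(a^Te_j)a$ is $k^2e_j/(6D)$, and
$\chi'(z)\le\eta-z^-$. Hence
\begin{equation}\label{eq:partial}
e_j^T\nabla f(x)=\Big(1+\frac{k^2}{6D}\Big)z_j+\frac{k^2}{12}\chi'(z_j)
\le2z_j^+-\frac{k^2}{12}z_j^-+k^2\eta .
\end{equation}

The iterates $x_t=x_{0,t}$ do not depend on $m$, so we regard them as an infinite
sequence. Since $\Upsilon=1$, for $t\ge2$ we have
\begin{equation}\label{eq:dyn}
x_{t+1}=x_t-\eta H_{t-1}v_t,\qquad \bs_t=-\eta H_{t-2}v_{t-1},\qquad
\norm{v_t-\xi_t}\le L\norm{x_t}.
\end{equation}
Here $\xi_t=w-(a^Tw)a$ for the component drawn for the gradient at step $t$. It equals
$w$, $-3w$ or one of the vectors $\pm h_l$, so $1\le\norm{\xi_t}\le2k$.

Call a Hessian sample \emph{trivial} if it has $a=0$, which has probability $1/12$. It
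gives $J_r=I$ and $\sigma_r=1$. Three consecutive trivial samples with nonzero pairs give
$H_r=I$. The index drawn for $J_{t-1}$ is independent of $x_t$, and $0<\sigma_{t-1}\le1$
always. Therefore
\begin{equation}\label{eq:sigma}
1/12\le\E[\sigma_{t-1}\mid x_t]\le1 .
\end{equation}

For small $\eta$ we have $\theta=\alpha\kappa\kH\le1/2$, and \eqref{eq:desc} gives
$\limsup_t\delta_t\le2\theta$. So there is a constant $c_1$, depending only on $k$, with
\begin{equation}\label{eq:moment}
\E\norm{x_t}^2\le c_1\eta,\qquad \Prob(\norm{x_t}>\eta^{1/4})\le c_1\sqrt\eta
\qquad\text{for all large }t .
\end{equation}
Below, $o(\cdot)$ and $O(\cdot)$ refer to $\eta\to0$ with the other parameters fixed, and
are uniform in $t$ and in the outcome. The meaning of ``large $t$'' may depend on $\eta$.

\subsection{Large jumps occur}

\begin{lemma}\label{lem:jump}
For large $t$ and each $j$ there is an event $\mathcal E_j$ of probability $c_0/D$,
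independent of $x_{t-8}$, with the following property. If $\eta$ is small, then on
$\mathcal E_j\cap\{\norm{x_{t-8}}\le\eta^{1/4}\}$ the steps $t-8,\dots,t$ have length
$O(\eta)$, and
\[
|e_j^T(x_{t+1}-x_t)|\ge\eta k^5/40 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal E_j$ prescribe the following eleven samples:
\begin{itemize}
\item $J_{t-7},\dots,J_{t-3}$ are trivial;
\item $J_{t-2}$ has $a=\sqrt{k^2-1}\,u_1$, and $J_{t-1}$ has $a=\sqrt{k^2-1}\,u_2$;
\item $(\xi_{t-4},\xi_{t-3},\xi_{t-2},\xi_t)=(h_1,h_2,h_3(e_j),h_4)$.
\end{itemize}
Its probability is $12^{-10}/(24D)$, and all these samples are drawn after $x_{t-8}$ is
determined.

If $\norm{x_{t-8}}\le\eta^{1/4}$, then \eqref{eq:dyn} shows inductively that
$v_l=\xi_l+o(1)$ for $t-8\le l\le t$, and that these steps are nonzero and of length
$O(\eta)$. On $\mathcal E_j$ we then have $H_{t-5}=H_{t-4}=H_{t-3}=I$. Rescaling a pair
does not change the metric. After division by $-\eta k$, the three pairs defining
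$H_{t-1}$ are, up to $o(1)$,
\[
(u_1,\ u_1),\qquad(u_2+u_1/k,\ u_2+ku_1),\qquad
(\bs,\by)=(u_3+e_j+u_2/k,\ u_3+e_j+ku_2).
\]
By continuity $H_{t-1}=H+o(1)$, where $H$ is built from these exact pairs. Its initial
scaling is $\sigma=3/(k^2+2)\le1/2$.

The first update produces a matrix $\succeq u_1u_1^T$. The matrix $P$ of the second update
maps $u_1$ to $(u_1-ku_2)/2$. So the matrix $H'$ obtained after two updates satisfies
$\by^TH'\by\ge k^4/4$. It also acts as $\sigma I$ on $u_3$ and $e_j$. Since $\bs^T\by=3$,
the third update gives
\[
e_j^THu_3=(e_j-\by/3)^TH'(u_3-\by/3)+\frac13
=\frac{\by^TH'\by}9+\frac{1-2\sigma}3\ge\frac{k^4}{36}.
\]
The claim follows because $v_t=ku_3+o(1)$.
\end{proof}

\subsection{The metric is nearly scalar on spread-out vectors}

\begin{lemma}\label{lem:scalar}
For every $\varepsilon>0$ there is $D\ge k^2$ such that, for small $\eta$ and large $t$,
every random vector $q=\sum_jq_je_j$ with all $|q_j|\le2/D$ satisfies
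\[
\E\norm{(H_{t-1}-\sigma_{t-1}I)q}^2\le\varepsilon/D .
\]
\end{lemma}

\begin{proof}
Fix an integer $N$. Let $\mathcal G$ be the event that $\norm{x_l}\le\eta^{1/4}$ for
$t-N\le l<t$, and that six consecutive samples $J_{r-5},\dots,J_r$ are trivial for some $r$
with $t-N<r-5$ and $r<t$. By \eqref{eq:moment},
\[
\Prob(\mathcal G^{\mathrm c})\le\pi_N+o(1),\qquad
\pi_N\triangleq(1-12^{-6})^{\lfloor(N-1)/6\rfloor}.
\]
At the times $t-N\le l<t$, a total of $2N$ components are drawn for gradients and Hessians.
Let $\Pi$ be the orthogonal projection onto the span of those $e_j$ for which neither $e_j$
nor $-e_j$ labels any of them. For these $l$, the matrix $\Pi$ commutes with $J_l$, and
$\Pi\xi_l=0$. On $\mathcal G$ it follows that $\Pi v_l=o(1)$ and
$1/2\le\norm{v_l}\le3k$. In particular, $\bs_l\ne0$ for $t-N<l<t$.

We claim that on $\mathcal G$,
\begin{equation}\label{eq:ind}
\Pi H_l=\sigma_l\Pi+o(1)\qquad(r-3\le l<t).
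\end{equation}
For $r-3\le l\le r$ this holds because $H_l=I$ and $\sigma_l=1$. Suppose it holds at index
$l-2$, where $l<t$. By \eqref{eq:dyn} and $\norm{H_{l-2}v_{l-1}}\ge\gamma/2$,
\[
\Pi\bs_l/\norm{\bs_l}=o(1),\qquad
\Pi\by_l/\norm{\bs_l}=J_l\Pi\bs_l/\norm{\bs_l}=o(1).
\]
Also $\bs_l^T\by_l\ge\norm{\bs_l}^2$ and $\norm{\by_l}\le L\norm{\bs_l}$. So for pair $l$,
both $\Pi P$ and $\Pi P^T$ equal $\Pi+o(1)$, and
$\Pi\bs_l\bs_l^T/\bs_l^T\by_l=o(1)$. An update \eqref{eq:bfgs} by this pair therefore
preserves any relation $\Pi H=\sigma\Pi+o(1)$ with $0<\sigma\le1$. Now $H_l$ is built from
$\sigma_lI$ by the pairs $l-2,l-1,l$. Hence \eqref{eq:ind} at $l-4,l-3,l-2$ implies
\eqref{eq:ind} at $l$. The induction has fewer than $N$ steps, so the claim follows.

We always have $\norm{H_{t-1}-\sigma_{t-1}I}\le\Gamma$, $\norm q^2\le4/D$ and
$\norm{(I-\Pi)q}^2\le8N/D^2$. On $\mathcal G$, split $q=\Pi q+(I-\Pi)q$ and use the
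transpose of \eqref{eq:ind}. This gives
\[
D\,\E\norm{(H_{t-1}-\sigma_{t-1}I)q}^2\le8\Gamma^2N/D+4\Gamma^2\pi_N+o(1).
\]
Since $\Gamma$ depends only on $k$, it suffices to choose $N$, then $D$, then $\eta$.
\end{proof}

\subsection{Completion of the proof}

Fix $D$ by Lemma~\ref{lem:scalar} with $\varepsilon=k^9/(16L^2c_1)$, and put
\[
R=\sqrt{\eta k^9/D},\qquad Z_t^\pm=\frac1D\sum_j\E\big[(e_j^Tx_t)^\pm\big].
\]
Note that $\eta=o(R)$. Let $\varphi$ be a convex function whose derivative is $1$ on
$(-\infty,-R]$, is $2$ on $[R,\infty)$, and is affine on $[-R,R]$. Set
$\phi(x)=\frac1D\sum_j\varphi(z_j)$ and $q=\nabla\phi(x_t)$. By unbiasedness,
\begin{equation}\label{eq:taylor}
\E[\phi(x_{t+1})-\phi(x_t)]=-\eta\,\E[q^TH_{t-1}\nabla f(x_t)]+\frac1D\sum_j\E T_j,
\end{equation}
where $T_j\ge0$ is the remainder of the first-order expansion of $\varphi$ in coordinate
$j$. We bound the two terms for small $\eta$ and large $t$.

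\emph{First term.} By Cauchy--Schwarz, Lemma~\ref{lem:scalar} and \eqref{eq:moment},
replacing $H_{t-1}$ by $\sigma_{t-1}I$ changes the expectation by at most
$\sqrt{\varepsilon/D}\cdot L\sqrt{c_1\eta}=R/4$. Using \eqref{eq:partial},
\eqref{eq:sigma}, $1\le\varphi'\le2$ and $k^2/144\ge8$, we obtain
\[
\E[q^TH_{t-1}\nabla f(x_t)]\le4Z_t^+-8Z_t^-+R/4+o(R).
\]

\emph{Second term.} Let
$\mathcal A_j=\{\norm{x_{t-8}}\le\eta^{1/4},\ |e_j^Tx_{t-8}|\le R/2\}$. On
$\mathcal A_j\cap\mathcal E_j$, Lemma~\ref{lem:jump} places both $e_j^Tx_t$ and
$e_j^Tx_{t+1}$ in $(-R,R)$, where $\varphi''=1/(2R)$. On this event, therefore,
\[
T_j\ge\frac{(\eta k^5/40)^2}{4R}=\frac{\eta kDR}{6400}.
\]
Independence and $c_0k\ge6400$ give $\E T_j\ge\eta R\,\Prob(\mathcal A_j)$. By Markov's
inequality and \eqref{eq:moment},
\[
\frac1D\sum_j\E T_j\ge\eta\big(R-2Z_{t-8}^+-2Z_{t-8}^--o(R)\big).
\]

Now fix $\eta$ small enough for \eqref{eq:step} and all the estimates above, and such that
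the two $o(R)$ terms total at most $R/4$. For all large $t$, \eqref{eq:taylor} gives
\[
\eta^{-1}\E[\phi(x_{t+1})-\phi(x_t)]\ge R/2-4Z_t^+-2Z_{t-8}^++8Z_t^--2Z_{t-8}^- .
\]
By \eqref{eq:moment}, the sequences $\E\phi(x_t)$ and $Z_t^\pm$ are bounded. Averaging
over $t$ thus yields
\[
\liminf_{m\to\infty}\frac1m\sum_{t=1}^m(Z_t^+-Z_t^-)\ge\frac R{12}.
\]
Under either option $\E x^1=\frac1m\sum_{t=1}^m\E x_t$, so the average on the left equals
$\frac1D\sum_je_j^T\E x^1$. Since $\Delta(x)\ge\norm x^2/2$, the inequalities of Jensen
and Cauchy--Schwarz give
\[
\liminf_{m\to\infty}\E\Delta(x^1)\ge\frac D2\Big(\frac R{12}\Big)^2=\frac{\eta k^9}{288}.
\]
On the other hand, $\Delta(x^0)=1$ and
\[
\lim_{m\to\infty}\rho=\frac{2\alpha}{1-2\alpha}\le3\alpha=6\eta\Gamma L\le972\,\eta k^8 .
\]
The ratio of these two bounds is $k/279936>C$. \qed

\section{Technical Lemmas}\label{app:tech}
\setcounter{lemma}{0}
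\renewcommand{\thelemma}{T-\arabic{lemma}}

The following facts are in \cite[Theorem~2.1.5]{Nesterov} and
\cite[Section~9.1.2]{BV}.

\begin{lemma}\label{lem:tech}
If $h$ is convex and $L$-smooth on $\R^d$, then for all $x$ and $y$,
\begin{equation}\label{eq:coco}
\frac1{2L}\norm{\nabla h(y)-\nabla h(x)}^2\le h(y)-h(x)-\langle\nabla h(x),y-x\rangle
\le\frac L2\norm{y-x}^2 .
\end{equation}
If $h$ is also $\mu$-strongly convex with minimizer $x^*$, then
$\frac\mu2\norm{x-x^*}^2\le h(x)-h(x^*)\le\frac1{2\mu}\norm{\nabla h(x)}^2$.
\end{lemma}

\end{document}
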